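# The Rényi Classifier Is Asymptotically Minimax on Empirical Pairwise Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a binary target $Y$ is to be predicted from $d$ binary features, and that only the pairwise marginals of $n$ training samples are retained. The Rényi classifier fits a linear regression to these marginals and rounds its output at random. Its worst case error is at most $2\gamma$, where $\gamma$ is the regression loss, and it is within a factor two of the minimax error under a *separability* condition. When prediction rests on many weak features, separability fails and this comparison with the optimum is lost.

In this work, we determine the minimax error in that regime. Let the features be uniformly random and let $n\ge(1+\varepsilon)d$. We prove that with high probability, simultaneously for all labelings whose correlation with each feature is $o(d^{-1/4})$, the minimax error is $\min\{2\gamma,q,1-q\}+o(1)$, where $q$ is the class proportion. Hence the better of the Rényi classifier and a constant rule is asymptotically optimal. The deterministic version of the classifier loses exactly a factor two. We also find the asymptotic values of the minimum Hirschfeld-Gebelein-Rényi (HGR) correlation and of the minimum mutual information.

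## 1 Introduction

Minimax classification replaces an unknown distribution by the class of all distributions that agree with some estimated statistics, and asks for the rule with the smallest worst case error over that class. For discrete features and pairwise marginals, this optimization problem has exponentially many variables. Razaviyayn, Farnia and Tse [1] proposed a least squares solution, the Rényi classifier. They proved that it is a 2-approximation under a separability condition, which requires the fitted linear function to be a valid conditional mean at *every* feature vector.

The motivating application in [1] is genome-wide association, where many features each carry a small effect. There, separability is very restrictive. As we observe in Section 2, with weak features it can hold only if the regression explains a vanishing amount of variance.

How far from minimax is the Rényi classifier on the marginals of a high dimensional training set? A lower bound on the minimax error requires a distribution on the cube that reproduces about $d^2/2$ empirical moments exactly, while its label is as unpredictable as the regression allows. When $n$ is proportional to $d$, the empirical moment matrix is far from the population one in operator norm, so a small perturbation of the population will not do.

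In this work, we construct such distributions for uniformly random features, at every ratio $n/d>1$. This range reaches the interpolation threshold, below which the minimax error is zero. Our contributions are the following.

- Determining the minimax error asymptotically, without separability. When $\gamma$ is bounded away from zero and $2\gamma\le\min\{q,1-q\}$, the approximation ratio of the Rényi classifier tends to one.
- Showing that its deterministic (MAP) version has twice the minimax error.
- Showing that the least squares bound on the minimum HGR correlation is asymptotically tight, and solving the same problem for every concave entropy.
- Proving that the marginals place essentially no restriction on the joint law of the regression score and the label beyond its first two moments.

**Related Work:** The closest results are the factor two guarantee of [1] and the tightness of the least squares bound for HGR correlation in [2]. Both assume separability. The rounding rule itself also appears in [8]. The Discrete Chebyshev Classifier [3] attains a factor two efficiently for tree structured marginals. The minimum mutual information principle is due to [4].

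Later work computes exact minimax rules either by fixing the entire feature distribution to be the empirical one [5], or through convex programs involving a maximum over all feature vectors [6]. For real valued features, moment constraints lead to tractable problems such as the minimax probability machine [7]. Our results say that for empirical marginals the cube behaves like $\mathbb R^d$.

On the geometric side, [9] studies when a moment matrix has a unique representation on the cube, [10] studies the sample size needed for existence of the maximum likelihood estimator, and [11] studies when random correlation matrices belong to the cut polytope. Existence and uniqueness questions of this kind do not determine the worst case error. Our second moment calculation is in the style of those for symmetric perceptrons [12], and Lemma 1 uses the sine transform familiar from Krivine's rounding [13].

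## 2 Problem Formulation

We encode the features and the label by $\pm1$. The training features are the rows of a uniformly random matrix $V\in\{\pm1\}^{n\times d}$. The labels may be chosen after seeing $V$. Write $\widehat{\mathbb E}$ for the empirical average, and let $\mathcal C$ be the class of distributions of $(\mathbf X,Y)$ having the empirical pairwise marginals. The minimax error is
$$e^*\triangleq\min_\delta\max_{\mathbb P\in\mathcal C}\mathbb P(\delta(\mathbf X)\ne Y),$$
where $\delta$ ranges over randomized rules.

Let $\ell(\mathbf x)=z_0+\mathbf z^T\mathbf x$ be the least squares fit of $Y$, and define
$$\gamma\triangleq\tfrac14\widehat{\mathbb E}(Y-\ell)^2,\qquad \beta\triangleq\widehat{\mathbb E}Y,\qquad q\triangleq\tfrac{1-\beta}2 .$$
This $\gamma$ is the quantity so named in [1]. By the normal equations, every $\mathbb P\in\mathcal C$ satisfies
$$\mathbb E\ell=\mathbb EY=\beta,\qquad \mathbb E\ell^2=\mathbb E[\ell Y]=1-4\gamma. \tag{1}$$

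By the *Rényi classifier* $\widetilde\delta$ we mean the least squares rule of [1, Section 5], which outputs $y$ with probability $(1+y\ell)^2/(2+2\ell^2)$. At $(\mathbf x,y)$ it errs with probability at most $(y-\ell)^2/2$. Its MAP version outputs $\operatorname{sign}\ell$. Their worst case errors therefore satisfy
$$e^*\le\widetilde e\le2\gamma,\qquad \widetilde e^{\,\rm map}\le4\gamma. \tag{2}$$

Throughout, we fix $\varepsilon>0$ and a sequence $\delta_d=o(d^{-1/4})$, and let $d\to\infty$ with
$$n\ge(1+\varepsilon)d.$$
A labeling is called *diffuse* if $\max_i|\widehat{\mathbb E}[X_iY]|\le\delta_d$. "With high probability" (w.h.p.) refers to $V$ and means with probability tending to one.

**Observation:** Separability requires $|\ell|\le1$ on the whole cube, and hence $\|\mathbf z\|_1\le1$. For a diffuse labeling, this gives $\operatorname{Var}(\ell)=\sum_iz_i\operatorname{Cov}(X_i,Y)=o(1)$ w.h.p. Thus separability fails whenever the regression explains a constant amount of variance.

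## 3 Worst Case Error Under Empirical Marginals

Our main result shows that the bounds in (2) are the true values.

**Theorem 1.** *Fix $\tau>0$. W.h.p., every diffuse labeling satisfies the following.*

*(a) $\min\{2\gamma,q,1-q\}-\tau\le e^*\le\min\{2\gamma,q,1-q\}$.*

*(b) If $2\gamma\le\min\{q,1-q\}-\tau$, then $\widetilde e\le e^*+\tau$ and $4\gamma-\tau\le\widetilde e^{\,\rm map}\le4\gamma$.*

**Proof.** The proof is given at the end of Section 4.

The reason behind Theorem 1 is that (1) is essentially the only constraint on the pair $(\ell(\mathbf X),Y)$. Moreover, the features can be made to carry almost no information about $Y$ beyond the score.

**Theorem 2.** *Fix $\tau\in(0,1/4)$ and $L\ge1$. W.h.p., the following holds for every diffuse labeling with $\gamma\ge\tau$. Let $(U,Y')\in\mathbb R\times\{\pm1\}$ be any random pair with*
$$\mathbb EU=\mathbb EY'=\beta,\qquad\mathbb EU^2=\mathbb E[UY']=1-4\gamma,\qquad|U-\beta|\le L\sqrt{\operatorname{Var}U}.$$
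*Then there are a random vector $\mathbf X'\in\{\pm1\}^d$, conditionally independent of $Y'$ given $U$, and a distribution $\mathbb P\in\mathcal C$ such that*
$$\mathbb E(\ell(\mathbf X')-U)^2\le\tau\qquad\text{and}\qquad\mathbb P\ge(1-\tau)\,\mathrm{Law}(\mathbf X',Y').$$

**Proof.** See Section 5.

## 4 Connection to Minimum HGR Correlation and Mutual Information

Let $f_{\mathbb P}(\mathbf x)\triangleq\mathbb E_{\mathbb P}[Y\mid\mathbf X=\mathbf x]$. For a continuous concave function $H$ on $[-1,1]$, the generalized conditional entropy $\mathbb E_{\mathbb P}H(f_{\mathbb P}(\mathbf X))$ is concave in $\mathbb P$; see [5]. Its maximization over $\mathcal C$ reduces to the scalar moment problem
$$H^\sharp\triangleq\max\{\mathbb EH(U):\ |U|\le1,\ \mathbb EU=\beta,\ \mathbb EU^2=1-4\gamma\}.$$

**Theorem 3.** *Fix $H$ and $\tau>0$. W.h.p., every diffuse labeling satisfies*
$$H^\sharp-\tau\le\max_{\mathbb P\in\mathcal C}\mathbb E_{\mathbb P}H(f_{\mathbb P}(\mathbf X))\le H^\sharp .$$

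**Proof.** Let $\mathbb P\in\mathcal C$ and $f=f_{\mathbb P}(\mathbf X)$. By (1) and Cauchy-Schwarz, $\mathbb Ef=\beta$ and $\mathbb Ef^2\ge1-4\gamma\ge\beta^2$. Hence $U=\beta+c(f-\beta)$ is feasible for some $c\in[0,1]$. Concavity gives $\mathbb EH(U)\ge\mathbb EH(f)$, which proves the upper bound.

For the lower bound, take $\tau_1>0$ small in terms of $H$ and $\tau$. First suppose that $\gamma<\tau_1$. Both $f$ and any feasible $U$ have mean $\beta$ and expected distance at most $4\tau_1$ from $\{\pm1\}$. So $\mathbb EH(f)$ and $\mathbb EH(U)$ are both within $\tau/2$ of $qH(-1)+(1-q)H(1)$, and we are done.

Now let $\gamma\ge\tau_1$ and put $s^2=1-4\gamma-\beta^2$. Since $s^2\ge0$, we have $|\beta|\le1-2\tau_1$. If $s\ge\tau_1$, take a maximizer $U$. If $s<\tau_1$, take $U=\beta\pm s$ with equal probabilities. This choice is feasible, and it is within $\tau/2$ of optimal because $H^\sharp\le H(\beta)$. In both cases, $|U-\beta|\le(2/\tau_1)s$.

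Draw $Y'$ with $\mathbb E[Y'\mid U]=U$, and apply Theorem 2 with accuracy $\tau_1$. Since $\mathbb E[Y'\mid\mathbf X']=\mathbb E[U\mid\mathbf X']$, Jensen's inequality shows that the conditional entropy of $(\mathbf X',Y')$ is at least $\mathbb EH(U)$. By concavity in the distribution, that of $\mathbb P$ is at least $\mathbb EH(U)-2\tau_1\|H\|_\infty$. ∎

Two special cases are of particular interest.

**Minimum HGR correlation:** For $H(u)=(1-u^2)/4$, we have $H^\sharp=\gamma$. By [1, Lemma 1], $\rho^2(\mathbf X,Y;\mathbb P)=1-\mathbb EH(f_{\mathbb P})/(q(1-q))$. So, for $q$ bounded away from $0$ and $1$,
$$\min_{\mathbb P\in\mathcal C}\rho(\mathbf X,Y;\mathbb P)=\sqrt{1-\frac{\gamma}{q(1-q)}}+o(1).$$

**Minimum mutual information:** Let $H(u)=h_b(\frac{1+u}2)$, where $h_b$ is the binary entropy. The minimum of $I(\mathbf X;Y)$ over $\mathcal C$ is then $h_b(q)-H^\sharp+o(1)$. The function $\ln2-H(u)=\sum_{k\ge1}u^{2k}/(2k(2k-1))$ is convex in $u^2$. For balanced labels, the minimum is therefore $\ln2-h_b\big(\frac{1+\sqrt{1-4\gamma}}2\big)+o(1)$.

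**Proof of Theorem 1.** (a) By the minimax theorem, $e^*$ is the maximum conditional entropy for $H(u)=(1-|u|)/2$. Every feasible $U$ has $\mathbb E|U|\ge\max\{1-4\gamma,|\beta|\}$. Equality is attained by a law on $\{0,\pm1\}$ if $1-4\gamma\ge|\beta|$, and by a law on $\{0,(1-4\gamma)/\beta\}$ otherwise. Hence $H^\sharp=\min\{2\gamma,q,1-q\}$, and Theorem 3 applies.

(b) By (a) and (2), only the lower bound on $\widetilde e^{\,\rm map}$ remains. We may assume $4\gamma\ge\tau$. Put $t=\tau/5$ and
$$p_1=\frac{4\gamma}{(1+t)(1+2t)},\qquad p_2=4t(1+t)p_1,\qquad p_3=1-p_1-p_2 .$$
The hypothesis gives $p_3\ge1-4\gamma-t>|\beta|$. Define $(U,Y')$ as follows.

- With probability $p_1$, $Y'$ is a fair sign and $U=-tY'$.
- With probability $p_2$, $Y'$ is a fair sign and $U=Y'/2$.
- With probability $p_3$, $Y'$ has mean $\beta/p_3$ and $U=Y'$.

Then $\mathbb EU=\mathbb EY'=\beta$, $\mathbb E[(Y'-U)U]=0$ and $\mathbb E(Y'-U)^2=4\gamma$. Also $\operatorname{Var}U\ge2\tau$, so Theorem 2 applies with accuracy $t^3$ and $L=\sqrt{2/\tau}$. By Chebyshev's inequality, $|\ell(\mathbf X')-U|<t$ except with probability $t$. The MAP rule thus errs under $\mathbb P$ with probability at least $(1-t^3)(p_1-t)\ge4\gamma-5t$. ∎

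## 5 Constructing Distributions With the Empirical Marginals

Define
$$Q=\widehat{\mathbb E}[\mathbf X\mathbf X^T],\quad B=\big(\widehat{\mathbb E}\mathbf X,\ \widehat{\mathbb E}[\mathbf XY]\big),\quad A=\begin{pmatrix}1&\beta\\\beta&1\end{pmatrix},\quad M_c=\begin{pmatrix}Q&cB\\cB^T&A\end{pmatrix}.$$
Call a matrix *realizable* if it is the second moment matrix of a random sign vector. If $(\mathbf x,W_0,W_1)$ realizes $M_1$, then the law of $(W_0\mathbf x,W_0W_1)$ belongs to $\mathcal C$.

We use one fact about random matrices [14]. For an $n\times p$ matrix of independent fair signs with $n\ge(1+\varepsilon/2)p$, the Gram matrix divided by $n$ has its spectrum in $[\lambda_-,\lambda_+]$ w.h.p. Here $0<\lambda_-\le1\le\lambda_+$ depend only on $\varepsilon$. Multiplying the rows by independent signs shows that this applies to the empirical second moment matrix of $(1,\mathbf X)$, and hence to $Q$.

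By Hoeffding's inequality, w.h.p. all feature means are at most $d^{-1/3}$ in absolute value. So for a diffuse labeling, all entries of $B$ are $o(d^{-1/4})$. Below, $\|\cdot\|$ is the Euclidean or operator norm.

The first lemma lets us correct small errors in the moments. The second says that the cube can imitate a Gaussian vector conditioned on two linear statistics.

**Lemma 1.** *For each $\tau>0$ there is $r_0>0$ such that, w.h.p., $M_0+\Xi$ is realizable whenever $|\beta|\le1-2\tau$ and $\Xi$ is symmetric with zero diagonal and $\|\Xi\|\le r_0$.*

**Lemma 2.** *Fix $\kappa,L'>0$ and a sequence $\delta_d'=o(d^{-1/4})$. W.h.p., the following holds for every $k\le2$, every $D\in\mathbb R^{d\times k}$ with $D^TQ^{-1}D=I$ and $\max|D_{ij}|\le\delta'_d$, and every $\zeta\in\mathbb R^k$ with $\|\zeta\|\le L'$. There is a distribution $\nu_\zeta$ on $\{\pm1\}^d$ with*
$$\|\mathbb E\mathbf x-D\zeta\|\le\kappa,\qquad\|\mathbb E\mathbf x\mathbf x^T-Q-D(\zeta\zeta^T-I)D^T\|\le\kappa .$$

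**Proof.** Both lemmas are proved in the supplementary material.

**Proof of Theorem 2.** As before, $\gamma\ge\tau$ implies $|\beta|\le1-2\tau$. Let $\kappa>0$ be a small constant, chosen last.

*Choice of directions.* Let $(\omega_j,\mathbf o_j)$ be orthonormal eigenpairs of $\Gamma=B^TQ^{-1}B$. Let $D$ have the columns $B\mathbf o_j/\sqrt{\omega_j}$ for which $\omega_j\ge\kappa^2$, and put $F=D^TQ^{-1}B$. Then Lemma 2 applies to $D$, and
$$F^TF\preceq\Gamma,\qquad\|B-DF\|\le\kappa\sqrt{\lambda_+}.$$
Take $L'=L+3+\tau^{-1/2}$. Suppose that a random $\zeta$ with $\|\zeta\|\le L'$ and a sign vector $W=(W_0,W_1)^T$ satisfy
$$\mathbb E\zeta\zeta^T=I,\qquad\mathbb E\zeta W^T=cF,\qquad\mathbb EWW^T=A \tag{3}$$
for some $c\in[1,2]$. If we draw $\mathbf x\sim\nu_\zeta$, then $(\mathbf x,W)$ has second moment matrix $M_c+O(\kappa)$. We use this twice. In both uses, $\boldsymbol\xi$ is a vector of fair signs independent of everything else.

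*The main component.* Let $s^2=\operatorname{Var}U$, $\bar U=(U-\beta)/s$ and $\bar\ell=(\ell-\beta)/s$, with $\bar U=\bar\ell=0$ if $s=0$. Put $\hat\zeta=D^TQ^{-1}\mathbf X$, $\mathbf g_0=\widehat{\mathbb E}\hat\zeta$ and $\mathbf g_1=\widehat{\mathbb E}[\hat\zeta\bar\ell]$. By the normal equations, the columns of $F$ are $\mathbf g_0$ and $\beta\mathbf g_0+s\mathbf g_1$. Since $\widehat{\mathbb E}\hat\zeta\hat\zeta^T=I$, Bessel's inequality gives $\mathbf g_0\mathbf g_0^T+\mathbf g_1\mathbf g_1^T\preceq I$.

Take an independent fair sign $W_0$, and set
$$W_1=W_0Y',\qquad\zeta=W_0(\mathbf g_0+\mathbf g_1\bar U)+(I-\mathbf g_0\mathbf g_0^T-\mathbf g_1\mathbf g_1^T)^{1/2}\boldsymbol\xi .$$
Then $\|\zeta\|\le L'$ and (3) holds with $c=1$. The vector $\mathbf X'=W_0\mathbf x$ is conditionally independent of $Y'$ given $U$.

Since $z_0^2+\|\mathbf z\|^2\le1/\lambda_-$, we have $\mathbb E\ell(\mathbf X')^2=1-4\gamma+O(\kappa)$. Furthermore, $\mathbb E[\zeta W_0U]=\beta\mathbf g_0+s\mathbf g_1$, so
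$$\mathbb E[\ell(\mathbf X')U]=z_0\beta+\mathbf z^T\widehat{\mathbb E}[\mathbf XY]+O(\kappa)=1-4\gamma+O(\kappa).$$
Hence $\mathbb E(\ell(\mathbf X')-U)^2=O(\kappa)$.

*An overshooting component.* The matrix $A-\Gamma$ is the Gram matrix of the residuals of $1$ and $Y$ after projection on the span of the features. Its trace is at most $2$. Its determinant is $4\gamma$ times the squared residual norm of $1$, and so is at least $4\tau\lambda_-$. Therefore $A-\Gamma\succeq2\tau\lambda_-I\succeq\tau\lambda_-\Gamma$.

With $c=\sqrt{1+\tau\lambda_-}$, we get $c^2F^TF\preceq A$. For any sign vector $W$ with $\mathbb EWW^T=A$, we may thus set
$$\zeta=cFA^{-1}W+(I-c^2FA^{-1}F^T)^{1/2}\boldsymbol\xi .$$
This satisfies (3), and $\|\zeta\|\le\|A^{-1/2}W\|+\sqrt2\le L'$.

*Exact correction.* We have
$$M_1=(1-\tau)M_1+\frac\tau cM_c+\tau\Big(1-\frac1c\Big)M_0 .$$
Mix the two components with weights $1-\tau$ and $\tau/c$. Their total moment error has zero diagonal and norm $O(\kappa)$. Neither $c$ nor $r_0$ depends on $\kappa$. So for small $\kappa$, Lemma 1 supplies a third component, of weight $\tau(1-1/c)$, that cancels the error exactly. The mixture realizes $M_1$, and the law of $(W_0\mathbf x,W_0W_1)$ under it is the required $\mathbb P$. ∎

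## 6 Examples

Let the samples be i.i.d. with uniform features and $\max_i|\mathbb E[X_iY]|=o(d^{-1/4})$. By Hoeffding's inequality, the labeling is diffuse, for a suitable $\delta_d$, with probability tending to one. By the Berry-Esseen theorem, this covers $Y=\operatorname{sign}(\mathbf a^T\mathbf X+\text{independent noise})$ whenever $\|\mathbf a\|_\infty=o(d^{-1/4})\|\mathbf a\|$.

For independent fair labels, $n(1-4\gamma)$ has mean $d+1$ and variance at most $2(d+1)$, given a full rank design. Hence $4\gamma=1-d/n+o(1)$ in probability, and our theorems give the following limits.

| $n/d$ | $e^*$ | $\widetilde e$ | $\widetilde e^{\,\rm map}$ | minimum HGR correlation |
|---|---|---|---|---|
| 1.25 | 0.100 | 0.100 | 0.200 | 0.894 |
| 2 | 0.250 | 0.250 | 0.500 | 0.707 |
| 4 | 0.375 | 0.375 | 0.750 | 0.500 |

These are worst case errors over $\mathcal C$, not test errors. The population distribution need not belong to $\mathcal C$.

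**Remark 1.** Some assumption on the labels is necessary. Let $S=X_1+X_2+X_3$ and $Y=\operatorname{sign}S$. For any sign $y$, we have $yS\le|S|=(S^2+3)/4$, with equality only if $y=\operatorname{sign}S$. Both sides have expectations fixed by the marginals, so $e^*=0$. However, $Y=(S-X_1X_2X_3)/2$, so $4\gamma\to1/4$ when $n/d\to\infty$. We do not know whether $o(d^{-1/4})$ can be relaxed to $o(1)$.

**Remark 2.** If $n\le(1-\varepsilon)d$, the rows of $V$ are linearly independent w.h.p., and $\gamma=e^*=0$ for every labeling. Theorem 1 therefore holds outside the window $n=(1+o(1))d$. Our proof does not cover that window, or biased or dependent features.

# Supplementary Material

We start from a Gaussian vector with covariance slightly smaller than $Q$, and reweight each coordinate so that it concentrates near $\pm1$. A second moment calculation shows that the reweighting leaves the relevant Gaussian moments nearly unchanged.

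The symbols $o_P$ and $O_P$ refer to $d\to\infty$ with the parameter $\sigma$ below fixed. Constants may depend on $\sigma$ unless stated otherwise.

## A The Weight Function

Fix an even probability density $b$ of variance one whose Fourier transform $\hat b$ is smooth and compactly supported. Such a density is obtained by squaring the Fourier transform of an even bump function and rescaling.

For small $\sigma>0$, put $\eta=40\sigma^2$ and $v=1-\eta$, and let $\xi\sim N(0,v)$ have density $\varphi_v$. Define
$$\psi(t)=\frac c{2\sigma}\Big[b\Big(\frac{t-a}\sigma\Big)+b\Big(\frac{t+a}\sigma\Big)\Big],$$
where $a$ and $c$ are chosen so that
$$\mathbb E\psi(\xi)=1,\qquad\mathbb E\psi''(\xi)=0. \tag{4}$$

The second equation reads $\int b(y)\varphi_v''(a+\sigma y)\,dy=0$. Its left side is smooth and even in $\sigma$, and has a simple zero at $a=1$ when $\sigma=0$. The implicit function theorem gives a solution $a=1+O(\sigma^2)$. As $\sigma\to0$, we then have
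$$c\to\sqrt{2\pi e},\qquad \mathbb E\psi^{(4)}(\xi)\to\varphi_1^{(4)}(1)/\varphi_1(1)=-2 .$$

Write $\mathbb E_\psi[\cdot]=\mathbb E[\psi(\xi)\,\cdot\,]$. By (4), $\mathbb E_\psi\xi^2=v$. For small $\sigma$,
$$\mathbb E_\psi(|\xi|-1)^2\le c(2\pi v)^{-1/2}\big((a-1)^2+\sigma^2\big)\le2\sigma^2 .$$
Put $\lambda=\mathbb E_\psi[\xi\sin(\pi\xi/2)]/v$. Since $\frac{\pi^2}4+(1+\frac\pi2)^2<10$,
$$t^2+1-2t\sin\tfrac{\pi t}2=\cos^2\tfrac{\pi t}2+\big(t-\sin\tfrac{\pi t}2\big)^2\le10(|t|-1)^2 .$$
Taking $\mathbb E_\psi$ gives $\lambda v\ge1-3\eta/4$. Together with Cauchy-Schwarz, this yields
$$1<\lambda\le v^{-1/2}. \tag{5}$$

Let $\mathcal B$ be the class of real functions $f(t)=\int e^{i\omega t}dm_f(\omega)$, where $m_f$ is a finite complex measure of compact support. It is closed under products and derivatives. It contains the constants, $\sin(\pi t/2)$, and all $t^j\psi(t)$. For $f\in\mathcal B$, define
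$$\tilde f(t)=\int e^{i\omega t+\eta\omega^2/2}\,dm_f(\omega),\qquad\text{so that}\qquad\mathbb E\tilde f\big(t+N(0,\eta)\big)=f(t). \tag{6}$$

We say that $f$ has *order* $r\in\{0,1,2,3\}$ if $\mathbb Ef^{(j)}(\xi)=0$ for all $0\le j<r$. By (4) and parity, $\psi-1$ and $\psi'$ have order 3, $\psi''$ has order 2, and $\psi'''$ has order 1.

For a $2\times2$ matrix $S\succ0$ and $\mathbf u\in\mathbb R^2$, let
$$\Lambda(S)=\tfrac12(\operatorname{tr}S-2-\log\det S),\qquad\Phi_\sigma(S,\mathbf u)=\mathbb E_{\mathbf s\sim N(\mathbf u,S)}\big[\tilde\psi(s_1)\tilde\psi(s_2)\big].$$

**Lemma 3.** *Fix $\alpha>1$. For all sufficiently small $\sigma$, the following holds for every $S\succ0$ and every sum $\mathbf u$ of fixed vectors multiplied by independent fair signs:*
$$|\mathbb E\Phi_\sigma(S,\mathbf u)|\le e^{\alpha J},\qquad\text{where } J=\Lambda(S)+\tfrac12\mathbb E\|\mathbf u\|^2 .$$

**Proof.** Let $\tilde b$ have Fourier transform $e^{20\omega^2}\hat b(\omega)$. It is a Schwartz function of integral one that does not depend on $\sigma$. With $\mathbf x$ uniform on $\{\pm1\}^2$ and $\varphi_S$ the density of $N(0,S)$,
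$$\Phi_\sigma(S,\mathbf u)=c^2\,\mathbb E_{\mathbf x}\int\varphi_S(a\mathbf x+\sigma\mathbf y-\mathbf u)\,\tilde b(y_1)\tilde b(y_2)\,d\mathbf y. \tag{7}$$
Its limit as $\sigma\to0$ is
$$\Phi_0(S,\mathbf u)=e(\det S)^{-1/2}\,\mathbb E_{\mathbf x}\,e^{-(\mathbf x-\mathbf u)^TS^{-1}(\mathbf x-\mathbf u)/2}.$$

We first show that $\mathbb E\Phi_0\le e^J$. Put $S_1=S+\mathbb E\mathbf u\mathbf u^T$ and $a_{\mathbf x}=\mathbf x^TS_1\mathbf x/2$. For every $\vartheta,\mathbf y\in\mathbb R^2$,
$$-\tfrac12\mathbf y^TS^{-1}\mathbf y\le-\vartheta^T\mathbf y+\tfrac12\vartheta^TS\vartheta,\qquad\mathbb Ee^{\vartheta^T\mathbf u}\le e^{\mathbb E(\vartheta^T\mathbf u)^2/2}.$$
Taking $\mathbf y=\mathbf x-\mathbf u$ and $\vartheta=\mathbf x/a_{\mathbf x}$ gives $\mathbb E\Phi_0\le e(\det S)^{-1/2}N$, where $N=\mathbb E_{\mathbf x}e^{-1/a_{\mathbf x}}$. Let $w_{\mathbf x}=e^{-1/a_{\mathbf x}}/N$, which has mean one. Then
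$$\tfrac12\operatorname{tr}S_1-\log N=\mathbb E_{\mathbf x}\Big[a_{\mathbf x}+\frac{w_{\mathbf x}}{a_{\mathbf x}}+w_{\mathbf x}\log w_{\mathbf x}\Big]\ge\mathbb E_{\mathbf x}\big[2\sqrt{w_{\mathbf x}}+w_{\mathbf x}\log w_{\mathbf x}\big]\ge2,$$
where the last step uses $\log\sqrt w\ge1-1/\sqrt w$. This proves $\mathbb E\Phi_0\le e^J$.

By (7), $|\Phi_\sigma|\le C(\det S)^{-1/2}\le Ce^{J+1}$ with $C$ independent of $\sigma$. This proves the lemma when $J\ge J_0$, for a constant $J_0$ independent of $\sigma$.

The set $\{\Lambda\le J_0\}$ is a compact convex set of positive definite matrices, on which $\|S-I\|^2\le C\Lambda(S)$. By (7), $\Phi_\sigma\to\Phi_0$ together with all derivatives up to order two, uniformly over this set and all $\mathbf u\in\mathbb R^2$.

At $(I,0)$, we have $\Phi_\sigma=1$. Each first derivative there has a factor $\mathbb E\psi'(\xi)$ or $\mathbb E\psi''(\xi)$, and so vanishes. The same holds for the limit $\Phi_0$. Taylor's theorem now gives $\mathbb E|\Phi_\sigma-\Phi_0|\le(\alpha-1)J$ for small $\sigma$. Finally, $e^J+(\alpha-1)J\le e^{\alpha J}$. ∎

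## B The Second Moment Bound

Fix $\alpha>1$ with $\alpha^4\le1+\varepsilon$. From now on, $\sigma$ is small enough for Section A to apply, for $\mathbb E\psi^{(4)}(\xi)<0$, and for $\eta\le\lambda_-/2$.

Let $\mathbf g\sim N(0,I_n)$ and $\mathbf s=V^T\mathbf g/\sqrt n$. For $f_1,\dots,f_k\in\mathcal B$ and distinct indices $i_1,\dots,i_k$, define the following function of $V$:
$$T_{f_1,\dots,f_k}(i_1,\dots,i_k)=\mathbb E_{\mathbf g}\Big[\prod_{j=1}^k\tilde f_j(s_{i_j})\prod_{i\notin\{i_1,\dots,i_k\}}\tilde\psi(s_i)\Big].$$
Let $Z$ denote the case $k=0$.

**Lemma 4.** *If the $f_j$ are fixed and have orders $r_j$, then $\mathbb ET^2=O(n^{-\sum r_j/2})$. Consequently, the Frobenius norm over distinct indices satisfies*
$$\|T_{f_1,\dots,f_k}\|_F=O_P\Big(\prod_jd^{1/2-r_j/4}\Big). \tag{8}$$
*Moreover, w.h.p. $Z$ is bounded below by a positive constant.*

**Proof.** Let $G$ be an $n\times2$ standard Gaussian matrix with rows $G_j$. With independent fair signs $\epsilon_j$, put
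$$K_f(G)=\mathbb E_\epsilon[\tilde f(s)\tilde f(s')],\qquad(s,s')=n^{-1/2}\sum_j\epsilon_jG_j .$$
The columns of $V$ are independent, so
$$\mathbb ET^2=\mathbb E_G\Big[K_\psi^{d-k}\prod_jK_{f_j}\Big]. \tag{9}$$
Writing $y_j=\omega^TG_j/\sqrt n$ for $\omega\in\mathbb R^2$, we also have
$$K_f=\iint\prod_j\cos y_j\ dm_{\tilde f}(\omega_1)\,dm_{\tilde f}(\omega_2). \tag{10}$$

*Step 1: the factors $K_{f_j}$.* Let
$$\Delta=\|G^TG/n-I\|+n^{-1}\Big(\sum_j\|G_j\|^4\Big)^{1/2}.$$
For each fixed $p$, the $L^p$ norm of $\Delta$ is $O(n^{-1/2})$. We claim that $|K_f|\le C\Delta^r$ if $f$ has order $r$. Since $K_f$ is bounded, we may assume that $\Delta$ is small.

For bounded $\omega$, we have $\sum y_j^4=O(\Delta^2)$ and hence $\sum y_j^6=O(\Delta^3)$. The expansion $\log\cos y=-y^2/2-y^4/12+O(y^6)$ gives
$$\prod_j\cos y_j=e^{-\|\omega\|^2/2}\big(P_0+P_1(\omega)+P_2(\omega)+O(\Delta^3)\big). \tag{11}$$
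Here $P_0=1$, and $P_l$ is homogeneous of degree $2l$ with coefficients $O(\Delta^l)$. In (10), a monomial $\omega_1^{l_1}\omega_2^{l_2}$ contributes a multiple of $\mathbb Ef^{(l_1)}(\xi)\,\mathbb Ef^{(l_2)}(\xi)$. This vanishes when $l_1+l_2<2r$, which proves the claim.

*Step 2: the power of $K_\psi$.* We claim that
$$\mathbb E\max\{1,|K_\psi|\}^{\alpha d}=O(1). \tag{12}$$
Let $\mathcal R=\{j:\|G_j\|>n^{1/4}\}$. The event $|\mathcal R|>n^{3/4}$ has probability at most $(ne^{-\sqrt n/2})^{n^{3/4}}$. Since $K_\psi$ is bounded, this event contributes $o(1)$ to (12). On its complement, put
$$S=\frac1n\sum_{j\notin\mathcal R}G_jG_j^T,\qquad\mathbf u=\frac1{\sqrt n}\sum_{j\in\mathcal R}\epsilon_jG_j,\qquad\Theta=\frac1n\sum_{j\notin\mathcal R}\|G_j\|^4 .$$

In (10), replace $\cos y_j$ by $e^{-y_j^2/2}$ for each $j\notin\mathcal R$. Each replacement costs $O(y_j^4)$, so $K_\psi=\mathbb E_\epsilon\Phi_\sigma(S,\mathbf u)+O(\Theta/n)$. Lemma 3 yields
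$$\max\{1,|K_\psi|\}^{\alpha d}\le e^{\alpha^2dJ+C\Theta},\qquad J=\Lambda(S)+\frac1{2n}\sum_{j\in\mathcal R}\|G_j\|^2 .$$
The variable $\Theta$ is a sum of $n$ independent terms in $[0,1]$, each of mean $O(1/n)$. Hence each of its exponential moments is bounded. By Hölder's inequality and $\alpha^3d\le n/\alpha$, it suffices to bound $\mathbb E[e^{nJ/\alpha};|\mathcal R|\le n^{3/4}]$.

Fix a possible value of $\mathcal R$, of size $l\le n^{3/4}$, and drop the constraints on the other $N=n-l$ rows. Then $S'=nS/N$ has the Wishart density, which is proportional to $(\det S')^{-3/2}e^{-N\Lambda(S')}$. Also,
$$n\Lambda(S)\le n\Lambda(S')+n\log(n/N)\le n\Lambda(S')+2l.$$
By Laplace's method, $\Omega(x)=\int_{S\succ0}(\det S)^{-3/2}e^{-x\Lambda(S)}dS$ is of order $x^{-3/2}$ as $x\to\infty$. Therefore
$$\mathbb Ee^{n\Lambda(S')/\alpha}=\Omega(N-n/\alpha)/\Omega(N)=O(1).$$
Each row in $\mathcal R$ contributes the factor $\mathbb E[e^{\|G_1\|^2/(2\alpha)};\|G_1\|>n^{1/4}]\le Ce^{-c_1\sqrt n}$ for some $c_1>0$. Summing over $\mathcal R$ gives at most $C(1+Ce^2e^{-c_1\sqrt n})^n=O(1)$. This proves (12).

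Hölder's inequality in (9), with Steps 1 and 2, gives the bound on $\mathbb ET^2$. Markov's inequality then gives (8).

*Step 3: the normalization.* Let $Z_i=T_1(i)$, which does not depend on column $i$ of $V$. Since $Z-Z_i=T_{\psi-1}(i)$, we have $\mathbb E(Z-Z_i)^2=O(n^{-3/2})$. The Efron-Stein inequality gives $\operatorname{Var}Z=O(dn^{-3/2})=o(1)$.

Let $m(\mathbf g)=\mathbb E_\epsilon\tilde\psi(\epsilon^T\mathbf g/\sqrt n)$. Then $\mathbb EZ=\mathbb Em^d$ and $\mathbb EZ_1=\mathbb Em^{d-1}$, and these differ by $o(1)$. By (4) and (11) with $\omega_2=0$, we have $m=1+O(\Delta^2)$. So $m\ge1-C/n$ with probability at least $1/2$. One of $d$ and $d-1$ is even, and the corresponding moment of $m$ is therefore bounded below by a positive constant. Chebyshev's inequality completes the proof. ∎

## C Covariance of the Reweighted Gaussian and Proof of Lemma 1

We work on the event that $Q$ has its spectrum in $[\lambda_-,\lambda_+]$. Let $\Sigma=Q-\eta I$, $\mathbf t\sim N(0,\Sigma)$ and $\Psi(\mathbf t)=\prod_i\psi(t_i)$. From here on, $\mathbb E$ is taken with $V$ fixed.

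Since $\mathbf s$ has the law of $\mathbf t+N(0,\eta I)$, equation (6) shows that each $T$ is unchanged if we remove the tildes and replace $\mathbf s$ by $\mathbf t$. In particular, $Z=\mathbb E\Psi$, and
$$\langle F\rangle\triangleq\mathbb E[F\Psi]/Z$$
is expectation under a probability measure. Given $\mathbf t$, let $x_1,\dots,x_d$ be independent signs with means $\sin(\pi t_i/2)$.

**Lemma 5.** *In operator norm,*
$$\langle\mathbf x\mathbf x^T\rangle=I+\lambda^2(Q-I)+o_P(1),\qquad\|\langle(\mathbf x-\mathbf t)(\mathbf x-\mathbf t)^T\rangle\|\le C\eta+o_P(1),$$
*where $C$ does not depend on $\sigma$. Moreover, $\|T_{\psi''}\|=o_P(1)$.*

**Proof.** Let $N=\mathbb E\nabla^2\Psi$. Its off-diagonal part is $T_{\psi',\psi'}$, which has Frobenius norm $o_P(1)$ by (8). Its diagonal is the vector $\mathbf m=T_{\psi''}$.

Let $f\in\mathcal B$ be even with $\mathbb Ef(\xi)=0$, and put $c_f=\mathbb Ef''(\xi)/\mathbb E\psi^{(4)}(\xi)$. Then $f-c_f\psi''$ has order 3, so
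$$\|T_f-c_f\mathbf m\|=o_P(1). \tag{13}$$
Apply this to $f_0=(t^2-v)\psi$. Since $\mathbb Ef_0''(\xi)=v^{-2}\mathbb E_\psi(\xi^2-v)^2\ge0$, we have $c_{f_0}\le0$.

Gaussian integration by parts gives $\mathbb E[(\mathbf t\mathbf t^T-\Sigma)\Psi]=\Sigma N\Sigma$. The diagonal of this identity reads $T_{f_0}=(\Sigma\circ\Sigma)\mathbf m+o_P(1)$ in Euclidean norm, where $\circ$ is the entrywise product. Hence
$$(\Sigma\circ\Sigma-c_{f_0}I)\,\mathbf m=o_P(1).$$
By the Schur product theorem, $\Sigma\circ\Sigma\succeq(v\lambda_-/2)I$. So $\|\mathbf m\|=o_P(1)$. It follows that $\langle\mathbf t\mathbf t^T\rangle=\Sigma+o_P(1)$, and that $\|T_f\|=o_P(1)$ for every $f$ covered by (13).

Let $w(t)=\sin(\pi t/2)-\lambda t$ and $\mathbf w=(w(t_i))_i$. By the definition of $\lambda$, the odd function $w\psi$ has order 3. Integration by parts gives $\mathbb E[\mathbf t\mathbf w^T\Psi]=\Sigma N'$, where $N'$ has off-diagonal part $T_{\psi',w\psi}$ and diagonal $T_{(w\psi)'}$. Both are $o_P(1)$ in Frobenius norm, by (8) and (13) respectively. The off-diagonal part of $\mathbb E[\mathbf w\mathbf w^T\Psi]$ is $T_{w\psi,w\psi}$, which is also $o_P(1)$ in that norm.

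Thus $\langle\mathbf x\mathbf t^T\rangle=\lambda\Sigma+o_P(1)$, and the off-diagonal part of $\langle\mathbf x\mathbf x^T\rangle$ is $\lambda^2(Q-I)+o_P(1)$. Finally,
$$\langle(\mathbf x-\mathbf t)(\mathbf x-\mathbf t)^T\rangle=(\lambda-1)^2Q+\big(1-\lambda^2+(2\lambda-1)\eta\big)I+o_P(1),$$
and $\lambda-1=O(\eta)$ by (5). ∎

**Proof of Lemma 1.** First let $\Xi'$ be symmetric with zero diagonal and $\|\Xi'\|\le1/2$. The operator norm is submultiplicative for entrywise products. So the entrywise sine of $\pi\Xi'/2$ has norm at most $\sinh(\pi/4)<1$. The signs of a Gaussian vector with covariance $I+\sin(\pi\Xi'/2)$ then realize $I+\Xi'$, by the arcsine formula.

Choose $\sigma$ so that $\lambda^2(1-2\tau)\le1$. Append to the vector $\mathbf x$ of Lemma 5 an independent pair of mean zero signs with correlation $\lambda^2\beta$. This realizes $M'=I+\lambda^2(M_0-I)+\Xi_0$, where $\Xi_0=o_P(1)$ has zero diagonal and does not depend on $\beta$. Put $r_0=(1-\lambda^{-2})/4$. For $\|\Xi\|\le r_0$,
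$$M_0+\Xi=\lambda^{-2}M'+(1-\lambda^{-2})(I+\Xi'),\qquad\Xi'=\frac{\Xi-\lambda^{-2}\Xi_0}{1-\lambda^{-2}} .$$
W.h.p. $\|\Xi_0\|\le r_0$, so $\|\Xi'\|\le1/2$ and both matrices in this convex combination are realizable. ∎

## D Proof of Lemma 2

Replace $D$ by $D(D^T\Sigma^{-1}D)^{-1/2}$. This moves $D$ by at most $C\eta$, with $C$ independent of $\sigma$, and keeps its entries $O(\delta'_d)$. Under $N(0,\Sigma)$, the statistic $\mathbf h=D^T\Sigma^{-1}\mathbf t$ is now standard normal. The vector $\mathbf t-D\mathbf h$ is independent of $\mathbf h$ and has covariance $\Sigma-DD^T$.

*Step 1: polynomial test functions.* Let $\mathbf u$ be a unit vector, and let $P$ be a fixed monomial in $(\mathbf h,\mathbf u^T\mathbf t)$ of degree at most two in $\mathbf u^T\mathbf t$. We claim that
$$\sup_{D,\mathbf u}|\langle P\rangle-\mathbb EP|=o_P(1). \tag{14}$$
Repeated integration by parts writes $\mathbb E[P\Psi]-Z\,\mathbb EP$ as a linear combination, with bounded coefficients, of terms $\mathbb E[\partial_{\mathbf w_1}\cdots\partial_{\mathbf w_l}\Psi]$ with $l\ge1$. Each direction $\mathbf w_j$ is either a column of $D$ or $\Sigma\mathbf u$, and the latter occurs at most twice. All directions have bounded norm.

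Expand such a term in coordinates, and partition $\{1,\dots,l\}$ according to which derivatives act on the same coordinate. A partition with block sizes $l_1,\dots,l_p$ contributes the contraction of $T_{\psi^{(l_1)},\dots,\psi^{(l_p)}}$ with one vector per block. That vector is the entrywise product of the directions in the block. By Cauchy-Schwarz and (8), the contribution is at most an $O_P(1)$ variable, not depending on $D$ or $\mathbf u$, times one factor per block:

| Block | Factor |
|---|---|
| size 1 | $d^{-1/4}$ |
| size 2, containing a column of $D$ | $\delta'_d$ |
| size 2, both directions $\Sigma\mathbf u$ | $1$ |
| size 3 | $d^{1/4}\delta'_d$ |
| size at least 4 | $d^{1/2}(\delta'_d)^2$ |

Every factor tends to zero except the third, which occurs at most once. The only remaining contribution is $\sum_iT_{\psi''}(i)(\Sigma\mathbf u)_i^2$, and this is $o_P(1)$ by Lemma 5. Since $Z$ is bounded below, (14) follows.

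*Step 2: Lipschitz test functions.* For $j=0,1,2$, we claim that
$$\langle\chi(\mathbf h)(\mathbf u^T\mathbf t)^j\rangle-\mathbb E[\chi(\mathbf h)(\mathbf u^T\mathbf t)^j]=o_P(1), \tag{15}$$
uniformly over $D$, $\mathbf u$, and all $\chi$ with a fixed bound on the sup norm and the Lipschitz constant.

It suffices to argue along subsequences on which the countably many limits (14) hold almost surely. Take any sequence of pairs $(D,\mathbf u)$. Pass to a further subsequence on which $k$ is constant and the Gaussian covariance of $(\mathbf h,\mathbf u^T\mathbf t)$ converges.

Weight $\langle\cdot\rangle$ by one of $1$, $(\mathbf u^T\mathbf t)^2$ or $(1+\mathbf u^T\mathbf t)^2$, and consider the induced positive measure of $\mathbf h$. By (14), its moments converge to those of a polynomial times the standard Gaussian measure. This limit is determined by its moments, so the convergence is weak, and hence uniform over bounded Lipschitz functions. The corresponding measures under $\mathbb E$ have the same limits. Linear combinations of the three weights give (15).

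*Step 3: conditioning.* Let $\pi_\delta$ be a Lipschitz probability density on $\mathbb R^k$ supported in the ball of radius $\delta\le1$, and let $\varphi$ be the standard normal density on $\mathbb R^k$. Put
$$\chi_\zeta(\mathbf h)=\pi_\delta(\mathbf h-\zeta)/\varphi(\mathbf h),$$
with $\chi_\zeta=1$ if $k=0$. For $\|\zeta\|\le L'$, these functions and their Lipschitz constants are bounded by a constant $C_1(L',\delta)$ that does not depend on $\sigma$.

Let $\nu_\zeta$ be the law of $\mathbf x$ when $\langle\cdot\rangle$ is reweighted by $\chi_\zeta(\mathbf h)$ and normalized. Under the Gaussian measure,
$$\mathbb E\chi_\zeta=1,\qquad\mathbb E[\chi_\zeta\mathbf t]=D\zeta+O(\delta),\qquad\mathbb E[\chi_\zeta\mathbf t\mathbf t^T]=\Sigma+D(\zeta\zeta^T-I)D^T+O(\delta),$$
with constants depending only on $L'$ and $\varepsilon$. By (15), the same identities hold under $\langle\cdot\rangle$ up to $o_P(1)$, uniformly in $D$ and $\zeta$. By Lemma 5,
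$$\|\langle\chi_\zeta\,(\mathbf x-\mathbf t)(\mathbf x-\mathbf t)^T\rangle\|\le C_1C\eta+o_P(1).$$

By Cauchy-Schwarz, we may therefore replace $\mathbf t$ by $\mathbf x$ at a cost of $C_2(L',\delta)\sqrt\eta+o_P(1)$. Returning from $\Sigma$ to $Q$, and to the original $D$, costs $O(\eta)$. Both errors in Lemma 2 are thus at most $O(\delta)+C_3(L',\delta)\sqrt\eta+o_P(1)$, with $C_3$ independent of $\sigma$. Choosing first $\delta$ and then $\sigma$ small makes them at most $\kappa$ w.h.p. ∎
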